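# Can a Warm Start Replace Random Arrivals? Multi-round Sequential Selection in Adversarial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Multi-round Sequential Selection Problem* (MSSP) of Fekom, Vayatis and Kalogeratos, $b$ jobs are updated round after round from $n$ candidates, who can be compared only with each other and with the previous team. An outside sample is known to compensate for an adversarial arrival order. We ask whether the team can serve as that sample indefinitely. The answer depends sharply on its size. For every fixed positive resignation probability, the optimal long-run rank regret per round is $\Theta(n/\log n)$ with one job, $\Theta(n/\log^2 n)$ with two, and $O(n^{9/10})$ with three. The exponent stays strictly above $1/2$ for every fixed $b$, and tends to $1/2$ at least exponentially fast in $b$. With about $\log\log n$ jobs, the optimal regret is $\sqrt n$ up to logarithmic factors. The obstruction is a ratchet: the hiring standard rises inevitably, and lowering it costs order $n$.

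## 1 Introduction

In the secretary problem, a *decision maker* (DM) interviews $n$ candidates in turn. She sees only how they compare, and must accept or reject each one on the spot. Her success rests on the random order of arrivals. With it, she can keep the expected rank of her hire below $3.87$. If an opponent chooses the order, she can do no better than $(n+1)/2$ [4].

Fekom, Vayatis and Kalogeratos [6] give the DM a *warm start*. She begins with $b$ employees, the *referents*, some of whom have just resigned, and she can compare candidates with all of them. In the MSSP, the team selected in one round is the reference set of the next.

***Motivation and contribution.*** The warm start appears to make random arrivals unnecessary. Given a referent of suitable quality, the DM can hire the first $b$ candidates who beat him, whatever their order. But referents resign, and their successors must themselves be picked online from an adversarial sequence. *Can a hiring standard be passed on in this way forever?*

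We show that it cannot, and we measure the loss.

| Number of jobs | Optimal long-run regret per round |
|---|---|
| $b=1$ | $\Theta(n/\log n)$ |
| $b=2$ | $\Theta(n/\log^2 n)$ |
| fixed $b\ge3$ | $O(n^{9/10})$; between $n^{1/2+b^{-O(b)}}$ and $n^{1/2+2^{-\Omega(b)}}$ |
| $C\log\log n\le b\le(\log n)^{O(1)}$ | $\sqrt n$, up to logarithmic factors |

Here is the intuition for the square root. The DM has no reference point beyond her worst referent, so hiring someone worse than him costs order $n$. If she avoids such hires, the worst rank in the team improves steadily, until too few candidates qualify. A standard set at rank $X$ costs about $X$ per round and lasts at most about $X$ rounds. This gives a regret of $X+n/X$.

To approach that value, the DM must hire people who are *barely* better than her worst referent, and keep renewing the reference points that identify them. Our *Descend-and-Hold* (DH) policy does this with groups of jobs working at nested scales.

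Sec. 2 reviews earlier work and Sec. 3 defines the setting. Sec. 4 presents DH, and Sec. 5 gives the lower bounds and the main theorem. Sec. 6 applies the ratchet to the cutoff policy of [6]. Proofs are in the Appendix.

## 2 Related work

For random arrivals, Chow, Moriguti, Robbins and Samuels [4] solve the expected-rank problem with one job. Ajtai, Megiddo and Waarts [1] show that the expected sum of $b$ ranks can also be kept bounded in $n$. Single-round games against an opponent who chooses the order appear in [4, 8]. Our adversary builds on the device, from [4], of presenting the best or the worst remaining candidate according to a coin.

Samples can substitute for random order [2, 5, 11]. The closest model is that of Kaplan, Naori and Raz [11], where comparisons with $n-1$ sampled candidates give competitive ratio $1/2$ in adversarial order. There the sample is free and unbiased. Here it consists of earlier hires, so the DM pays for it and the adversary influences it. Harada, Kawase and Sumita [9] study repeated stopping with numerical observations, which can be stored and never need renewal.

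The MSSP is studied in [6, 7] for random arrivals, and its multi-round behavior is evaluated there by simulation. Both papers observe that, with many resignations, demanding thresholds force the DM to hire the last candidates. Rising standards are also central to the *hiring problem* [3, 10], in which the team grows and no vacancy has a deadline. Narrowing an interval between stored items over several passes is familiar from selection with limited storage [12]. We know of no earlier bounds for the MSSP in adversarial order.

## 3 The multi-round setting with adversarial arrivals

***Notations.*** Logarithms are natural, $\log^+u=\max(\log u,0)$, and $|I|$ is the length of an interval $I$. The positive constants $c,C$ may change from line to line. They may depend on $b$ and the resignation probability only in statements where $b$ is fixed. We take $n$ large.

***Description and rules of the game.*** We use the infinite-population version of the MSSP. Each round brings $n$ fresh candidates with i.i.d. continuous scores. As only ranks matter, we represent each person by a *position*, uniform on $(0,n)$. Smaller positions are better, and a person at position $u$ is beaten by $u$ candidates per round on average.

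**Assumption 1.** On the arrivals:

- 1.A) An adversary fixes the order at the start of each round. He knows the policy, the past and all positions, but not the DM's random choices in that round.
- 1.B) The DM observes only comparisons among the $b$ referents, resigned or not, and the candidates interviewed so far in the round. She interviews all $n$ candidates and remembers everything she observes.

**Assumption 2.** On the decisions:

- 2.A) Before each round, every referent resigns independently with probability $p$, and the DM is told who did.
- 2.B) Decisions are immediate and irrevocable within the round. A hire fills an empty job or replaces a referent.
- 2.C) All jobs must be filled at the end of the round. Their holders are the next referents.

**Definition 1** (Long-run regret). Rank the $n+b$ people of round $t$ together. As in [6], the regret $\phi_t$ is the sum of the ranks of the final team, minus that of the $b$ best among the candidates and the referents who did not resign. Starting from any team, set
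$$R(n,b,p)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\phi_t].$$

**Definition 2** (Bar, cells, reset). The *bar* $x_t$ is the position of the worst referent of round $t$. The referents cut $(0,n)$ into *cells*: the *first* cell, which starts at $0$, then $b-1$ *inner* cells, and the *outer* cell $(x_t,n)$. A round is a *reset* if someone is hired from the outer cell, that is, if $x_{t+1}>x_t$.

**Remark 1.** The difficulty needs both adversarial order and resignations. In random order, the regret is bounded in $n$ by [1]. If $p=0$, replacing the worst remaining referent whenever he is beaten drives the bar, and hence the expected regret, to zero.

## 4 The proposed Descend-and-Hold policy

In this section $b\le n^{1/10}$. DH aims to reassign every job in every round, so its guarantees hold for all $p$.

### 4.1 Drawing a hire from an interval

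Let $\eta=10^{-4}$ and $w=Kb\log n$, where $K$ is a large absolute constant. Consider an interval $I$ whose endpoints are referents, $0$ or $n$. The DM can tell whether a candidate lies in $I$. She also knows the number $\hat I$ of candidates of the previous round who fell in $I$, with $\hat I=n$ for $I=(0,n)$. Call $I$ *usable* if $\hat I\ge w$.

**Definition 3** (Draw). Each job $j$ is given a usable interval $I_j$, and an independent index $i_j$ uniform on $\{1,\dots,m_j\}$, where $m_j=\lfloor(1-\eta/4)\hat I_j/b\rfloor$. Each arriving candidate gets an independent uniform label in $\{1,\dots,b\}$. Job $j$ goes to the $i_j$-th candidate who has label $j$ and lies in $I_j$.

Let $M_j(I)$ count the candidates with label $j$ in $I$. A round is *regular* if
$$\big|\,bM_j(I)-|I|\,\big|\le\tfrac{\eta}{20}\max(|I|,w)\quad\text{for all labels }j\text{ and all intervals }I\subseteq(0,n).$$
After a regular round, for every $W\ge w$,
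$$|I|\ge2W\ \Rightarrow\ \hat I>W,\qquad\qquad \hat I\ge W\ \Rightarrow\ |I|\ge W/2. \tag{1}$$

**Lemma 1.** *Given the past, a round is irregular with probability at most $n^{-5}$. Suppose that the previous round was regular, or that every $I_j=(0,n)$. Then all draws are completed if the current round is regular. Moreover, for any $k$ jobs, with hires at positions $Z_j$, and any $f\ge0$,*
$$\mathbb E\big[f((Z_j))\,\mathbb 1\{\text{regular}\}\mid\text{past}\big]\le(1+\eta)^k\,\mathbb E\big[f((U_j))\big],$$
*where the $U_j$ are independent and uniform on the $I_j$.*

### 4.2 Cycles

**Algorithm 1: one cycle of DH.** The inputs are a level $X\in[n^{1/2},n^{9/10}]$, a duration $N\le n$, and a holding rule.

- ***Descent phase.*** Set $v=n$. Draw every job from $(0,v)$, then let $v$ be the position of the holder of job 1. Repeat until $\widehat{(0,v)}\le X$. End the cycle if this has not happened within $n$ rounds.
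- ***Holding phase.*** Apply the holding rule for $N$ rounds. It draws only from subintervals of $(0,v)$. *Abort* if it requests an unusable interval.

The DM hires by necessity when rule 2.C requires it. If a round's draws are not all completed, the cycle ends. Cycles are repeated forever.

**Lemma 2.** *Suppose that, from every $v\in[X/100,2X]$, the holding phase aborts before any irregular round with probability at most $1/2$. Then DH has long-run regret at most $Cb(X+n/N)$.*

### 4.3 Holding rules

Below, $x$ is the current bar, except that $x=v$ at the start of the phase.

***One job.*** Draw from $(0,x)$.

***Two jobs.*** Let the referents be at $y<x$. Work in blocks of $\tau=\lfloor(\log n)/20\rfloor$ rounds. Draw both jobs from $(0,x)$ in the first round of a block, and from $(y,x)$ in the others.

***Three jobs.*** A pair keeps the bar in place, but the gap between its members shrinks. A third employee approaches from the left to supply a new gap. Let $W=10^{-5}n^{4/5}$. First draw all jobs from $(0,v)$. From then on, let $z<y<x$ be the positions held in jobs 1 to 3.

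- If $\widehat{(z,x)}>W$, *advance*: draw one of these jobs from $(z,y)$ and two from $(y,x)$.
- Otherwise, *hand over*: draw one from $(0,z)$ and two from $(z,y)$.

Any further jobs are drawn from $(0,y)$.

***Many jobs*** ($b\ge402$, $X=\sqrt n$). Put $W_i=X^{2^{-i}}$. Let $L\ge1$ be the largest integer with $L\le b/402$ and $W_{L+1}\ge2w$. Put $\tau_i=\lceil5\log W_{i-1}\rceil$ and $\sigma_i=\tau_1+\dots+\tau_i$, with $\sigma_0=0$. Time is counted from the start of the phase.

A *probe* of level $i\in\{1,\dots,L\}$ consists of 201 jobs and an interval $(z,x)$ that ends at the current bar. In each round it draws its jobs from this interval, and then moves $z$:

- to the median of its hires, if the interval had $\widehat{(z,x)}>W_i$ (a *fast* step);
- to the best of its hires, otherwise (a *slow* step).

Level $i$ launches probes at times $\sigma_{i-1},\ \sigma_{i-1}+\tau_i,\ \sigma_{i-1}+2\tau_i,\dots$. Each lives for $2\tau_i$ rounds, so a level needs 402 jobs. At each time $t\ge\sigma_i$, exactly one level-$i$ probe has age in $[\tau_i,2\tau_i)$. We call it the *senior* of that level. The senior of level 0 is the interval $(0,x)$. A new probe starts with the interval of the senior of level $i-1$.

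A probe whose interval is unusable, or which is launched from an idle senior, is *idle* for the rest of its life. Jobs not used by an active probe are drawn from $(0,x)$.

**Proposition 1.** *The hypothesis of Lemma 2 holds with the following parameters, where $c_0>0$ is a small absolute constant.*

| Rule | $X$ | $N$ |
|---|---|---|
| one job | $\sqrt n$ | $\lfloor(\log n)/10\rfloor$ |
| two jobs | $\sqrt n$ | $\lfloor(\log n)/20\rfloor^2$ |
| three jobs (any fixed $b\ge3$) | $n^{9/10}$ | $\lfloor n^{1/10}\rfloor$ |
| many jobs | $\sqrt n$ | $\lfloor c_0X/W_L\rfloor$ |

## 5 Optimal long-run regret

### 5.1 The ratchet

For a bounded process $Z_t$, let $\langle Z_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb E[Z_t]$ along a fixed free ultrafilter. This average is linear, monotone, invariant under time shifts, and at most the limit superior. Events are identified with their indicators. Put
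$$\mu=1+\langle x_t\rangle,\qquad \rho=\langle\text{round }t\text{ is a reset}\rangle.$$

**Lemma 3.** *Let $p>0$. For every policy and every arrival order:*

*(i) $\langle\phi_t\rangle\ge\mu/2-b-C$.*

*(ii) If $g$ is nondecreasing with values in $[0,G]$, then $\langle(g(x_t)-g(x_{t+k}))^+\rangle\le kG\rho$ for all $k\ge1$.*

*(iii) With $h=\lceil\log(2b)/p\rceil$, we have $\langle x_t\le A\rangle\le20h^2A\rho$ for all $A\ge1$.*

### 5.2 The adversary

A single adversary gives all the lower bounds on $R$.

**Definition 4** (Two-ended order). The cells are presented one after another. Within a cell, an independent coin decides at each step whether the *best* or the *worst* remaining candidate comes next. In the first and outer cells the coins are fair. Each inner cell is independently *fair* or *biased*, with probability $1/2$ each. In a biased cell with $M$ candidates, a coin says "best" with probability $1/(M+1)$.

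The comparisons available at an interview are determined by the earlier coins. We may therefore toss each candidate's coin *after* the DM has decided on him. This remains true if she is told all positions in advance, without their order. In particular, the lower bounds hold when she knows the quality $q$ of the reference set, as assumed in [6].

**Lemma 4.** *Under the two-ended order, consider the first or the outer cell, of length $\ell$. Given the past,*
$$\mathrm P(\text{a hire in the cell})\le2\,\mathrm P(\text{a hire in its left nine tenths})+Ce^{-c\ell}.$$
*The same holds for the right nine tenths. Consequently, $\rho\le C\mu/n$.*

**Lemma 5.** *Fix $b$ and $p>0$. There are constants $\Lambda\ge2$ and $\delta>0$ such that, under the two-ended order, for any past and any $s\ge1$, the following hold together with probability at least $\delta s^{-b}$:*

- *all referents resign, and no candidate falls in a cell of length at most $\Lambda$;*
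- *in each inner cell with length in $(\Lambda,s]$, all hires are within distance $1$ of the left end;*
- *in each other cell, all hires are in the left nine tenths.*

We call such a round *$s$-squeezed*.

### 5.3 Main result

**Theorem 1.** *Fix $p\in(0,1]$ and let $n\to\infty$.*

*(a) $R(n,1,p)=\Theta(n/\log n)$.*

*(b) $R(n,2,p)=\Theta(n/\log^2n)$.*

*(c) For fixed $b\ge3$,*
$$c\,n^{\frac12+\frac18(b^2+1)^{-b}}\ \le\ R(n,b,p)\ \le\ C\,n^{\frac12+\min\left(\frac25,\ 2^{-b/402}\right)}.$$

*(d) Uniformly for $402\le b\le n^{1/10}$,*
$$\frac{c\,p\sqrt n}{\log b}\ \le\ R(n,b,p)\ \le\ Cb\sqrt n\,\Big(n^{2^{-b/402}}+(b\log n)^4\Big).$$

*In particular, for $b=n^{o(1)}$, we have $R(n,b,p)=n^{1/2+o(1)}$ if and only if $b\to\infty$.*

***Example.*** For $b=\lceil402\log_2\log n\rceil$ we have $n^{2^{-b/402}}\le e$. The two bounds in (d) then agree up to logarithmic factors. We have not optimized the constants $402$ and $2/5$.

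## 6 Failures of the cutoff-based policy

The *Cutoff-based Cost Minimization* (CCM) policy of [6] imposes the ratchet on itself, even in random order. Take $p=1$. CCM rejects an initial group of candidates, and sets its threshold at the $b$-th best among them and the referents. It then hires the first $b$ candidates who beat the threshold, completing the team by necessity if needed. In the simulations of [6], its regret does not vanish in this case. The next result shows that it is nearly linear in $n$.

**Proposition 2.** *Let $p=1$, let $b$ be fixed, and let arrivals be in random order. For any cutoffs chosen on the basis of past rounds, the long-run regret of CCM is $\Omega(n/\log n)$.*

Thus, for $p=1$ and fixed $b\ge3$, DH in adversarial order beats CCM in random order by a power of $n$.

## 7 Conclusion

A team that renews itself is a partial substitute for random arrivals. One or two referents save only logarithmic factors, three save a power of $n$, and a slowly growing team reaches the limit $n^{1/2+o(1)}$.

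We have not determined the exact exponent for any fixed $b\ge3$. The optimal dependence on $p$ as $p\to0$, and the case of teams of polynomial size, also remain open.

## Appendix – Technical proofs

### Proof of Lemma 1

The labels are independent of the positions and of the order, so the candidates' (position, label) pairs are i.i.d. Thus $M_j(I)$ is binomial with mean $|I|/b$. By Chernoff's bound, a given pair $(j,I)$ violates the regularity inequality, with $\eta/40$ in place of $\eta/20$, with probability at most $2e^{-c\eta^2w/b}$. Take a union bound over labels and over intervals with integer endpoints. Rounding the endpoints of any other interval changes its length by at most 2. This proves the first claim for large $K$.

Suppose the current round is regular. By (1), $|I_j|\ge w/2$. Hence both $\hat I_j$ and $bM_j(I_j)$ lie within a factor $1\pm\eta/10$ of $|I_j|$, and
$$m_j\le M_j(I_j)\le(1+\eta)m_j.$$
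So all $b$ designated candidates exist. They are distinct, and rule 2.C forces no other hire.

Given positions, labels and order, each possible $k$-tuple of hires has probability at most $\prod 1/m_j\le(1+\eta)^k\prod 1/M_j(I_j)$. The last product corresponds to choosing uniformly among *all* candidates with label $j$ in $I_j$, which does not depend on the order. Condition on the labels, and on which candidates lie in the interval of their own label. Those candidates have independent uniform positions in their intervals, and the inequality follows. ∎

### Proof of Lemma 2

A cycle has at most $2n$ rounds, each with regret at most $2bn$. It contains an irregular round with probability at most $2n^{-4}$, and this event contributes $O(1)$ to its expected regret.

*In this proof and the next, we therefore stop the cycle at its first irregular round.* All expectations carry the indicator that the process has not yet been stopped. Lemma 1 can then be applied round after round.

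A regular round with all hires in $(0,v)$ has regret at most $b(b+2\max(v,w))\le Cb(v+X)$.

During the descent, $v\ge X/2$ by (1). The position $v$ decreases, and it fails to halve with probability at most $2/3$. For each $i\ge0$, the expected number of descent rounds with $v\in[2^{i-1}X,2^iX)$ is therefore at most 3. So the descent has expected regret at most $Cbn$ and expected duration $O(\log n)$. It ends below $X/100$ with probability at most
$$\sum_{i\ge0}3(1+\eta)\frac{X/100}{2^{i-1}X}\le0.13.$$
The holding phase starts from $v\le2X$ by (1), so it costs at most $CbXN$.

Given any past, a cycle thus has expected regret at most $Cb(n+XN)$. It lasts at least $N$ rounds with probability at least $1/3$. The cycles started by time $T$ have total length at most $T+2n$, so their expected number is at most $3(T+2n)/N$. The bound follows. ∎

### Proof of Proposition 1

By (1), only an interval shorter than $2w$ can be unusable. Let $U$ denote a uniform variable on $(0,1)$, so that $\mathbb E[U^{-1/2}]=2$. Both the minimum of two independent uniforms and the distance between them have law $\mathrm{Beta}(1,2)$. This law has mean $1/3$, and its moment of order $-1/2$ is $8/3$.

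***One job.*** Each round multiplies $\mathbb E[x^{-1/2}]$ by at most 3. By Markov's inequality, the abort probability is at most $N3^N(200w/X)^{1/2}$. This is $o(1)$, since $3^N\le n^{0.11}$.

***Two jobs.*** The bar at the end of a block is at least the smaller position hired in its first round. So each block multiplies $\mathbb E[x^{-1/2}]$ by at most 3. Within a block, the next requested interval is the gap between the two hires, so each round multiplies the corresponding moment of its length by at most 3. There are $\tau$ blocks of $\tau$ rounds. The abort probability is at most $\tau^23^{2\tau}(200w/X)^{1/2}=o(1)$.

***Three jobs.*** After the first round, $z\ge v/100\ge10^{-4}X$, except with probability at most $0.04$. Stop the process in the exceptional case.

An advance increases $y$, and a handover decreases it by at most $2W$. Hence $y\ge10^{-4}X-2WN\ge8\cdot10^{-5}X$ throughout. At a handover, $z\ge y-2W\ge W$. So an abort requires $\alpha=y-z$ or $\beta=x-y$ to be below $2w$.

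With exactly uniform draws, the two moves are
$$\text{advance: }(\alpha',\beta')=(U\alpha+V\beta,\ H\beta),\qquad\text{handover: }(\alpha',\beta')=(Uz+V\alpha,\ H\alpha).$$
Here $V$ and $H$ are the minimum and the distance of two uniforms independent of $U$.

At an advance, $\alpha+\beta\ge W/2$. So both moves give $\alpha'\ge\min(U,V)W/2$. After the first round, $\alpha/v$ and $\beta/v$ have law $\mathrm{Beta}(1,3)$ under uniform draws. Lemma 1 therefore gives:

- $\mathbb E[\alpha^{-1/2}]\le CW^{-1/2}$ at all times;
- $\mathbb E[\beta^{-1/2}\,\mathbb 1\{E_k\}]\le C\,2.67^kW^{-1/2}$, where $E_k$ is the event that exactly $k$ advances have occurred since the last handover, or since the first round if there was none.

Long runs of advances are rare. Under uniform draws, an advance gives $\mathbb E[\alpha'+2\beta']=(\alpha+2\beta)/2$. For the actual draws the factor is at most $0.501$. Always $\alpha+2\beta\le4X$, and an advance requires $\alpha+2\beta\ge W/2$. So $k+1$ given consecutive rounds are all advances with probability at most $8\cdot0.501^kX/W$.

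Take $k=\lceil3\log N\rceil$. Since $X/W\le CN$ and $W\ge cN^8$, the abort probability is at most
$$0.04+CN\Big(0.501^k\frac XW+2.67^k\sqrt{\frac wW}\Big)\le0.04+CN^{-0.07}+C\sqrt w\,N^{-0.05}<\frac12.$$

***Many jobs.*** Stop the process also when $x<W_1$. It suffices to bound the probability of this event, since no abort can occur before it. Call a level-$i$ senior *good* if it is not idle and its length lies in $[W_{i+1},2W_i]$. The level-0 senior is good until we stop.

*Step 1: one probe.* Consider a level-$i$ probe launched from a good senior. Let $\ell_a$ be its length at age $a$, so that $W_i\le\ell_0\le2W_{i-1}$. It stays active as long as $\ell_a\ge W_{i+1}$, and we follow it until this first fails.

The new bar lies between the probe's worst hire and the old bar. Hence $\ell_a$ is nonincreasing. With uniform draws, the ratio $\ell_{a+1}/\ell_a$ is:

- in a fast step, at most a $\mathrm{Beta}(101,101)$ variable and at least a $\mathrm{Beta}(100,102)$ variable;
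- in a slow step, at least a $\mathrm{Beta}(200,2)$ variable.

These variables depend only on the probe's own hires, so Lemma 1 applies with the factor $(1+\eta)^{201}\le1.03$.

If $\ell_{\tau_i}>2W_i$, then all earlier steps were fast. Each fast step multiplies the mean length by at most $0.6$. This event therefore has probability at most $0.6^{\tau_i}W_{i-1}/W_i\le W_{i-1}^{-2}$.

For the other direction we use moments of order $-36$. For $\mathrm{Beta}(200,2)$ this moment is $\frac{200\cdot201}{164\cdot165}<1.5$. For $\mathrm{Beta}(100,102)$ it is finite, and a fast step starts from a length of at least $W_i/2$. Therefore
$$\mathbb E[\ell_{a+1}^{-36}]\le2\,\mathbb E[\ell_a^{-36}]+CW_i^{-36},\qquad\text{so}\qquad\mathbb E[\ell_a^{-36}]\le C2^aW_i^{-36}.$$
Summing over ages, the length falls below $W_{i+1}$ during the probe's life with probability at most
$$C4^{\tau_i}(W_{i+1}/W_i)^{36}\le CW_{i-1}^{5\log4-9}\le CW_{i-1}^{-2}.$$

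*Step 2: all levels.* Trace a senior back through the seniors from which it descends. Their launch times are deterministic. By Step 1, at any time $t\ge\sigma_i$ the level-$i$ senior fails to be good with probability at most $C\sum_{j\le i}W_{j-1}^{-2}\le CW_{i-1}^{-2}$.

A good level-$i$ senior ensures $x_t-x_{t+1}\le2W_i$. Considering the first level that is not good, we obtain for $1\le m\le L$ and $t\ge\sigma_m$
$$\mathbb E[x_t-x_{t+1}]\le2W_m+\sum_{i=1}^m2W_{i-1}\cdot CW_{i-1}^{-2}\le CW_m.$$

*Step 3: survival.* The first level-1 probe begins with a fast step. This puts its left end above $v/100\ge10^{-4}X$, except with probability at most $0.03$. While the probe is active, its left end increases and stays below the bar. By Step 1, the bar thus stays above $10^{-4}X$ up to time $\sigma_1$, except with probability $0.03+o(1)$.

Since $\sigma_L=O(\log n)$, Step 2 bounds the expected total decrease after time $\sigma_1$ by
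$$CW_1\log n+CW_LN\le(Cc_0+o(1))X.$$
For small $c_0$, this decrease exceeds $10^{-4}X/2$ with probability at most $0.1$. So the bar falls below $W_1=\sqrt X$ with probability less than $1/2$. ∎

### Proof of Lemma 3

(i) Let $M(u)$ count the candidates of round $t$ in $(0,u)$. For every $i$, the $i$-th best rank in the team is at least the $i$-th best offline rank. The worst offline rank is at most that of the $b$-th best candidate. Hence $\phi_t\ge M(x_{t+1})-b$. By Chernoff's bound,
$$\mathbb E\Big[\sup_u\big(u/2-M(u)\big)\Big]\le\tfrac12+\sum_{k\ge1}\tfrac k2e^{-k/8}\le C,$$
and (i) follows.

(ii) By shift invariance, the average one-round decrease of $g(x_t)$ equals its average one-round increase. An increase requires a reset and is at most $G$. Sum over $k$ rounds.

(iii) With probability at least $1-b(1-p)^h\ge1/2$, all referents of round $t$ leave within $h$ rounds. With probability at least $3/4$, no candidate of these rounds falls in $(x_t-\frac1{4h},x_t)$. When both happen, either there is a reset or $x_{t+h}\le x_t-\frac1{4h}$. Applying (ii) to $g=\min(\cdot,A)$ gives
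$$\tfrac14\langle x_t\le A\rangle\le h\rho+4h\cdot hA\rho.\qquad∎$$

### Proof of Lemma 4

Except with probability $Ce^{-c\ell}$, the following all hold:

- the cell has at most $1.2\ell$ candidates;
- its left nine tenths and its right nine tenths each have at least $0.8\ell$;
- neither side of the coin appears more than $0.8\ell$ times.

Then every "best" candidate lies in the left nine tenths, and every "worst" candidate in the right nine tenths. The coin of the first hire in the cell is tossed after the decision, so it is fair given that such a hire occurs. This proves both inequalities.

If $x_t\le n/2$, the outer cell has length at least $n/2$, and its right nine tenths lie beyond $n/20$. By Markov's inequality,
$$\rho\le\langle x_t>n/2\rangle+2\langle x_{t+1}\ge n/20\rangle+Ce^{-cn}\le C\mu/n.\qquad∎$$

### Proof of Lemma 5

Condition on the DM's random choices. Call a cell *short* if its length is at most $\Lambda$, and *marked* if it is inner with length in $(\Lambda,s]$.

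First require that all referents resign, that the biased cells are exactly the marked ones, that short cells are empty, and that the leftmost unit interval of each marked cell holds exactly $b$ candidates. The regions involved have total length at most $(b+1)\Lambda$. By the multinomial formula, these requirements have probability at least $c(b,p,\Lambda)>0$.

Given them, the other candidates are i.i.d. uniform on the rest of $(0,n)$. Take $\Lambda$ large in terms of $b$. By Chebyshev's inequality, with probability at least $1/2$, every cell of length $\ell>\Lambda$ has at most $1.2\ell$ candidates, at least $0.8\ell$ of them in its left nine tenths. Fix such positions.

Let $Q$ be the event that the coin of every hire says "best", and that the coin of every rejected candidate in a marked cell says "worst". On $Q$, the hires in a marked cell are its best candidates. They therefore lie in its leftmost unit interval.

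Let $\mathrm P^*$ be the law under which these coins are forced, each after the corresponding decision, while the other coins are fair. There are at most $b$ hires, and each of their coins has true probability at least $1/(3s)$ of saying "best". The rejections in a marked cell contribute a factor of at least $(1-\frac1{M+1})^M\ge1/e$. So every coin sequence in $Q$ has probability at least $(3es)^{-b}$ times its probability under $\mathrm P^*$.

Under $\mathrm P^*$, the number of "best" coins in an unmarked cell of length $\ell>\Lambda$ is stochastically at most $b+\mathrm{Bin}(\lfloor1.2\ell\rfloor,1/2)$. For large $\Lambda$, with probability at least $1/2$ this number is at most $0.8\ell$ in all such cells. Their hires then lie in the left nine tenths. ∎

### Proof of Theorem 1

***Upper bounds.*** Combine Lemma 2 and Proposition 1. The first three rules give $O(n/\log n)$, $O(n/\log^2n)$ and $O(n^{9/10})$. The last gives $Cb\sqrt n\,W_L$. If $L=\lfloor b/402\rfloor$, then $W_L\le n^{2^{-b/402}}$. Otherwise $W_L=W_{L+2}^4<(2w)^4$. This proves all the upper bounds, since the minimum in (c) is $2/5$ when $b<402$.

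For the lower bounds we use the two-ended order. By Lemma 3(i), it suffices to bound $\mu$ from below.

***Lower bound in (d).*** Markov's inequality, Lemma 3(iii) and Lemma 4 give
$$\tfrac12\le\langle x_t\le2\mu\rangle\le40h^2\mu\rho\le Ch^2\mu^2/n.$$
Hence, for every $b$,
$$\mu\ge c\,p\sqrt n/\log(2b). \tag{2}$$

***Lower bound in (a).*** A 1-squeezed round is either a reset, or has $x_t>\Lambda$ and $x_{t+1}\le0.9x_t$. In the second case $\log^+x_t$ drops by at least $0.1$. Lemma 3(ii) gives $\delta\le\rho+10\rho\log n$. By Lemma 4, $\mu\ge cn/\log n$.

***Lower bound in (b).*** Let the referents be at $y_t<x_t$. The idea is that their gap must be reopened about every $\log n$ rounds, and that each reopening risks a constant fraction of the bar.

Let $D_t=\{y_{t+1}\le0.9x_t\}$. Suppose that $D_t$ holds, that round $t+1$ is 1-squeezed, and that neither round $t$ nor round $t+1$ is a reset. Then $x_t\ge x_{t+1}>\Lambda$, and
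$$x_{t+2}\le0.1\,y_{t+1}+0.9\,x_{t+1}\le0.99\,x_t.$$
Lemma 3(ii) with $g=\log^+$ gives $\delta\langle D_t\rangle\le2\rho+200\rho\log n$. Also, $y_t\le0.9x_t$ implies either $D_{t-1}$ or a reset in round $t-1$. Hence
$$\langle D_t\rangle+\langle y_t\le0.9x_t\rangle\le C\rho\log n. \tag{3}$$

Let $F_t$ be the event of a hire in the first cell, and put $\psi_t=\log^+(x_t-y_t)$. If neither $F_t$ nor a reset occurs, the new team lies in $[y_t,x_t]$. If the round is moreover 1-squeezed, $\psi$ drops by at least $0.1$. So in all cases
$$\psi_{t+1}-\psi_t\le(1+\log n)\mathbb 1\{\text{reset}\}+(1+\log^+x_t)\mathbb 1\{F_t\}-0.1\cdot\mathbb 1\{\text{1-squeezed}\}.$$
When $y_t>0.9x_t$, Lemma 4 gives $\mathrm P(F_t\mid\text{past})\le2\,\mathrm P(D_t\mid\text{past})+Ce^{-cx_t}$. Averaging, we get for any $A\ge1$
$$0.1\delta\le(1+\log n)\Big(\rho+2\langle D_t\rangle+\langle y_t\le0.9x_t\rangle+\langle x_t\le A\rangle\Big)+C\sup_{u>A}(1+\log u)e^{-cu}.$$
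Choose a constant $A$ that makes the last term at most $0.05\delta$. Then (3) and Lemma 3(iii) give $\rho\ge c/\log^2n$. By Lemma 4, $\mu\ge cn/\log^2n$.

***Lower bound in (c).*** A bounded team cannot have a member at every scale of distance from the bar. We exploit a missing scale.

Put $a=b^2+1$ and $s_j=n^{a^{j-b}/4}$ for $0\le j\le b$. Thus $s_{j+1}=s_j^a$ and $s_b=n^{1/4}$. The $b-1$ distances from the bar to the other referents miss at least one of the $b$ ranges $(s_j,s_{j+1}]$. Let $B_{t,j}$ be the event that they miss range $j$ and that $n^{1/4}<x_t\le2\mu$.

Assume $B_{t,j}$, and write $s=s_j$ and $s'=s_{j+1}$. Call a position *near* if it lies in $[x_t-s,x_t]$, and *far* if it is smaller. Suppose that rounds $t,\dots,t+b-1$ are all $s$-squeezed and that none is a reset. We make two claims.

*After $i\le b$ of these rounds, all far members are at distance at least $10^{-i}s'$ from $x_t$.* This holds for $i=0$. For the induction step, let $u$ be the largest far position in the team, or $0$ if there is none. Then $x_t-u\ge10^{-i}s'$. Hires to the left of $u$ satisfy the claim, and hires between near members are near. The only other cell below the bar runs from $u$ to the first near member, if there is one. Its length is at least $10^{-b}s'-s>s$, so its hires have positions at most $u+0.9(x_t-u)$. This proves the claim. As $10^{-b}s'>s$, it also shows that near hires come only from cells between near members.

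*After $b$ rounds, no near member remains.* Let $m\le b-1$ count the cells between near members that are longer than $\Lambda$. They have length at most $s$. If $m\ge1$, the next near members lie in $m$ unit intervals, so the next value of $m$ is at most $m-1$. If $m=0$, there is no near hire. Since everyone resigns, the near members then disappear for good.

Together, the claims give $x_{t+b}\le x_t-10^{-b}s'$. The $b$ rounds are all $s$-squeezed with conditional probability at least $\delta^bs^{-b^2}$. Lemma 3(ii), with $g=\min(\cdot,2\mu)$, yields
$$\delta^bs^{-b^2}\langle B_{t,j}\rangle\le b\rho+\frac{10^b}{s'}\cdot2b\mu\rho.$$
We have $s'=s^{b^2+1}$, and $s'\le\mu$ by (2). Hence $\langle B_{t,j}\rangle\le C\mu\rho/s_j\le C\mu\rho/s_0$.

By Lemma 3(iii) and (2), also $\langle x_t\le n^{1/4}\rangle\le Cn^{1/4}\rho\le C\mu\rho/s_0$. Adding these bounds and using Lemma 4,
$$\tfrac12\le\langle x_t\le2\mu\rangle\le\frac{C\mu\rho}{s_0}\le\frac{C\mu^2}{ns_0}.$$
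So $\mu\ge c\sqrt{ns_0}$, which is the claimed bound.

***The final statement.*** If $b\to\infty$ and $b=n^{o(1)}$, apply (d). Otherwise $b$ is constant along a subsequence, and (a), (b) or (c) applies there. ∎

### Proof of Proposition 2

Let $V_t$ be the event that a job is still empty when the last candidate arrives. He is then hired, and his position is independent of $V_t$. Hence $\langle x_t\rangle\ge\frac n2\langle V_t\rangle$.

Outside $V_t$, nobody is hired by necessity. All hires then beat the threshold $\theta$, and $\theta\le x_t$. In particular, $\rho\le\langle V_t\rangle$. Condition on $\theta$ and on which of the candidates after the cutoff beat it. This determines $V_t$. Outside $V_t$, the $b$ hires are independent and uniform on $(0,\theta)$, so $x_{t+1}\le e^{-1/b}x_t$ with probability at least $1/e$.

Put $g(u)=\log^+(6u)$. If $x_t>1/2$, the last event lowers $g$ by at least $1/b$. If $x_t\le1/2$, then with probability at least $1/2$ no candidate beats the bar, and $V_t$ occurs. In either case, with conditional probability at least $1/e$, either $V_t$ occurs or $g$ drops by at least $1/b$. Lemma 3(ii) gives
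$$1/e\le\langle V_t\rangle\big(1+b\log(6n)\big).$$
Thus $\mu\ge cn/(b\log n)$, and Lemma 3(i) concludes. ∎

## References

[1] M. Ajtai, N. Megiddo and O. Waarts. Improved algorithms and analysis for secretary problems and generalizations. *SIAM J. Discrete Math.* 14 (2001).

[2] P. Azar, R. Kleinberg and S. M. Weinberg. Prophet inequalities with limited information. *SODA* (2014).

[3] A. Broder, A. Kirsch, R. Kumar, M. Mitzenmacher, E. Upfal and S. Vassilvitskii. The hiring problem and Lake Wobegon strategies. *SIAM J. Comput.* 39 (2009).

[4] Y. S. Chow, S. Moriguti, H. Robbins and S. M. Samuels. Optimal selection based on relative rank (the "secretary problem"). *Israel J. Math.* 2 (1964).

[5] J. Correa, A. Cristi, L. Feuilloley, T. Oosterwijk and A. Tsigonias-Dimitriadis. The secretary problem with independent sampling. *SODA* (2021).

[6] M. Fekom, N. Vayatis and A. Kalogeratos. The warm-starting sequential selection problem and its multi-round extension. arXiv:1809.07299.

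[7] M. Fekom, N. Vayatis and A. Kalogeratos. Optimal multiple stopping rule for warm-starting sequential selection. arXiv:2002.05160.

[8] A. Gnedin and U. Krengel. A stochastic game of optimal stopping and order selection. *Ann. Appl. Probab.* 5 (1995).

[9] T. Harada, Y. Kawase and H. Sumita. Online algorithms for repeated optimal stopping: balancing baseline guarantees and regret. arXiv:2511.04484.

[10] S. Janson. The hiring problem with rank-based strategies. arXiv:1809.03800.

[11] H. Kaplan, D. Naori and D. Raz. Competitive analysis with a sample and the secretary problem. *SODA* (2020); arXiv:1907.05350.

[12] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12 (1980).
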